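# Conduction delays can make metastable states of excitatory binary networks exponentially long-lived

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network of excitatory binary neurons, a common conduction delay $d$ changes neither the working points nor their linear stability. We ask what it does to the lifetime $T$ of the weaker of two stable working points. The neurons have a hyperbolic tangent gain function and mean update interval $\tau$. Each is coupled with equal weights to $K$ others, either all-to-all or within a fixed distance on an infinite lattice. For large $K$ we prove that the answer changes at a critical value of the bias between the two states. Below it, $\ln(T/\tau)$ is of order $K(1+d/\tau)$ for all $d\ge0$. Above it, $\ln(T/d)$ is of order $K$ once $d/\tau$ exceeds a constant. The critical bias vanishes for the all-to-all network. It is strictly positive in every spatial dimension, including one, at every gain that allows bistability. On the line we compute its limit for steep gain. The delay supplies an additional dimension, and the skewness of the time since a neuron's last update makes islands of either state shrink. A network with symmetric couplings thereby corrects errors by the mechanism of Toom's cellular automaton.

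**Keywords**

Binary neuron, conduction delay, metastability, Glauber dynamics, bistable fronts, Toom's rule

## 1. Introduction

A recurrent network with two stable levels of activity can store one bit until fluctuations erase it. Spatially extended networks are particularly vulnerable. Unless the parameters are finely tuned, one state is stronger than the other, and a single sufficiently large patch of it takes over the network. The lifetime of the weaker state is then set by the cost of a local fluctuation, however many neurons there are.

The binary model neuron is a standard setting for the study of fluctuations. Ginzburg and Sompolinsky (1994) obtained its covariances by linearization around a working point. Grytskyy et al. (2013) added a conduction delay and mapped the linearized dynamics to delay-coupled Ornstein–Uhlenbeck processes. In their theory an eigenvalue $L$ of the effective connectivity produces poles at the solutions of $(1+i\omega\tau)e^{i\omega d}=L$. Delayed inhibition can therefore cause oscillations. Delayed excitation looks uneventful by comparison. At a stable working point all eigenvalues satisfy $|L|<1$, no pole becomes unstable, and a long delay only stretches the relaxation time in proportion to $d$. This raises the question whether the lifetime of the working point is also merely stretched.

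Related questions have been studied for systems without spatial extent. Gupta et al. (2013) found that delay increases residence times in bistable gene circuits, and Schwartz et al. (2015) analyzed rates of noise-induced switching in delay equations. Arecchi et al. (1992) observed that a long delay acts like a spatial coordinate. Along this coordinate the stronger state of a bistable system invades from a nucleus of finite length (Giacomelli et al., 2012, 2013), which suggests that a long delay offers little protection. Zhang et al. (2026) studied stationary distributions and correlations of small Ising networks with delay.

In a separate line of work, Toom (1980) proved that certain cellular automata with asymmetric neighborhoods retain two states under biased noise. Bennett and Grinstein (1985) explained this by the dependence of front velocities on orientation. Later developments include Bramson and Gray (1991), Swart et al. (2022), and Lake and Ro (2025). For one dimension, Stahl and Lake (2026) give analytic arguments and numerical evidence that sliding two Ising chains past each other yields a memory time exponential in the sliding speed.

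Here we show that a uniform delay suffices to produce Toom's mechanism in a network with static, symmetric couplings. For large in-degree we determine the order of the logarithm of the lifetime at every nonzero bias in the bistable range, except for one critical value. We are not aware of earlier results of this kind for spatially extended networks with delay.

The model and the two theorems are stated in "Lifetime of the weaker working point". The first part of the analysis applies to all the networks considered. In "Fronts of the mean-field dynamics" we define the critical bias, and in "From fronts to lifetimes" we prove the bounds on either side of it. The second part locates the critical bias, in "All-to-all networks" and "Spatially extended networks". Four auxiliary lemmas are proved in the appendix.

## 2. Lifetime of the weaker working point

### 2.1. Definition of the model

For $D\ge1$ the neurons occupy the sites of a cubic lattice in $\mathbb R^D$. Neuron $i$ receives input from $\mathcal N(i)=\{j:0<|i-j|\le1\}$, and the in-degree $K=|\mathcal N(i)|$ is made large by refining the lattice. The case $D=0$ denotes $K+1$ neurons at a single location, each receiving input from all others. Neuron $i$ is active ($\sigma_i=1$) or silent ($\sigma_i=-1$). Its recurrent input and the gain function are

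$$h_i(t)=\frac1K\sum_{j\in\mathcal N(i)}\sigma_j(t),\qquad g_b(y)=\tanh\big(\beta(y+b)\big).$$

For $t>0$ the neurons are updated at the points of independent Poisson processes of rate $1/\tau$. Each update carries an independent *mark* $U$, uniform on $[-1,1]$. An update at time $t$ sets

$$\sigma_i(t)=\begin{cases}1&\text{if }U<g_b(h_i(t-d)),\\-1&\text{otherwise.}\end{cases}\tag{1}$$

In the variables $(1+\sigma_i)/2$ this is the delayed binary neuron of Grytskyy et al. (2013), with synaptic weight $2/K$ and threshold $1-b$. For $d=0$ it is the Glauber dynamics of an Ising ferromagnet in a field $b$. We call $b$ the *bias*.

We assume $\beta>1$ throughout. The working points solve $g_b(m)=m$. There are three of them, $m_-<m_0<m_+$, exactly when $|b|$ is smaller than a value $b_s(\beta)>0$, and all biases below lie in this range. The stable points $m_\pm$ increase with $b$, the unstable point $m_0$ decreases, and

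$$g_b(y)>y\iff y<m_-\ \text{ or }\ m_0<y<m_+.\tag{2}$$

For $b>0$ the lower working point is the weaker one. We let all neurons be silent for $t\le0$ and define its lifetime as

$$T=\inf\{t\ge0:\Pr(h_i(t)>m_0)\ge\tfrac12\}.$$

By symmetry $T$ does not depend on $i$.

### 2.2. Dependence on the delay

**Theorem 1.** *For every $\beta>1$ and $D\ge0$ there is a critical bias $b_c(\beta,D)\in[0,b_s]$ with the following property. For $0<b<b_s$, $b\ne b_c$, there are positive constants $c,C,K_0,d_0$, depending only on $\beta,b,D$, such that for all $K\ge K_0$:*

*(i) If $b<b_c$, then for all $d\ge0$*

$$cK(1+d/\tau)\le\ln(T/\tau)\le CK(1+d/\tau).$$

*(ii) If $b>b_c$, then for all $d\ge d_0\tau$*

$$cK\le\ln(T/d)\le CK.$$

**Theorem 2.**

*(a) $b_c(\beta,0)=0$ for every $\beta>1$.*

*(b) $b_c(\beta,D)>0$ for every $\beta>1$ and $D\ge1$.*

*(c) As $\beta\to\infty$, $b_c(\beta,1)$ tends to the unique root $b_*\approx0.0813$ in $(0,\frac12)$ of*

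$$(1-b)\Big(1-\ln\frac2{1-b}\Big)+b\ln b=0.\tag{3}$$

From now on $\tau=1$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $K$ or $d$.

## 3. Fronts of the mean-field dynamics

### 3.1. Invasive forms

Let $X$ be uniform in the unit ball of $\mathbb R^D$, with $X=0$ for $D=0$. Let $A$ be an independent exponential variable of mean $1$. These describe the displacement of a presynaptic neuron and its *age*, the time since its last update. For large $K$ one expects

$$h(x,t)\approx\mathbb E\,g_b\big(h(x-X,\,t-d-A)\big).$$

The following definition describes strict planar subsolutions of this equation. It does not involve $d$.

A *form* is an affine function $Z=Z(X,A)=e\cdot X+\lambda A+\mu$. It is *invasive at $b$* if there are $\eta>0$ and a bounded Lipschitz function $w$, its *profile*, such that

$$\mathbb E\,g_b(w(z+Z))\ge w(z)+\eta\quad\text{for all }z,\qquad\limsup_{z\to-\infty}w(z)<m_0<\liminf_{z\to\infty}w(z).\tag{4}$$

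Taking the supremum and the upper limit in (4) and using (2) gives

$$\sup w<m_+,\qquad\limsup_{z\to-\infty}w(z)<m_-.\tag{5}$$

We need four elementary facts.

* Positive multiples of an invasive form are invasive, by rescaling $w$.
* A profile for $(Z,b)$ also serves for all nearby forms and biases. By (5) it serves for all larger biases as well.
* The constant form $1$ is invasive. Take $w=-1$ for $z\le0$, $w=(m_0+m_+)/2$ for $z\ge\frac12$, and interpolate linearly.
* A form with $Z\le0$ almost surely is not invasive, since (4) fails at the smallest $z$ with $w(z)=m_0$.

A *front* for $Z$ at bias $b$ is a nondecreasing Lipschitz function $\varphi$ with

$$\varphi(z)=\mathbb E\,g_b(\varphi(z+Z)),\qquad\varphi(\pm\infty)=m_\pm.$$

A front is a profile for $Z+\mu$ at bias $b'$ whenever $\mu\ge0$ and $b'>b$. Its reflection $-\varphi(-z)$ is a front for $-Z$ at bias $-b$. In Sec. 8.1 we show that fronts exist.

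**Lemma 1.** *For every nonconstant form $Z$ and $|b|<b_s$ there is $\mu\in\mathbb R$ such that $Z+\mu$ has a front at bias $b$.*

### 3.2. The critical bias

We call a bias $b\in(0,b_s)$

* *protected* if there are forms $Z_1,\dots,Z_q$, all invasive at $-b$, with $Z_1+\dots+Z_q=0$;
* *nucleating* if there is $\bar a\in\mathbb R$ such that all forms $e\cdot X+\lambda(A-\bar a)$ with $|e|^2+\lambda^2=1$ are invasive at $b$.

The first condition is the analogue of Toom's erosion criterion, applied to the weaker state. The second says that the stronger state advances in all directions, in a frame that shifts by $\bar a$ per delay period. Since $\bar a-A$ is then invasive, $\bar a>0$.

We define $b_c$ as the supremum of the protected biases, and as $0$ if there are none.

**Lemma 2.** *Every $b\in(0,b_c)$ is protected and every $b\in(b_c,b_s)$ is nucleating.*

*Proof.* The first claim follows from monotonicity in the bias. For the second, choose $b_c<b_1<b_2<b$. For each unit vector $(e,\lambda)$, Lemma 1 gives a form $Z_{e,\lambda}=e\cdot X+\lambda A+\mu(e,\lambda)$ that has a front at $b_2$. By isotropy we may let $\mu$ depend only on $|e|$ and $\lambda$. Consider the convex set

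$$H=\{(y,a)\in\mathbb R^{D+1}:Z_{e,\lambda}(y,a)\le0\text{ for all }(e,\lambda)\}.$$

Suppose that $H$ is empty. The coordinate directions alone cut out a compact set, so finitely many of the half-spaces already have empty intersection. By Farkas' lemma, positive multiples of the corresponding forms add up to a positive constant. Their negatives have fronts at $-b_2$, and adding this constant to one of them makes their sum zero. The resulting forms are invasive at $-b_1$, so $b_1$ is protected. This contradicts $b_1>b_c$.

Hence $H$ is nonempty. It is convex and symmetric under $y\mapsto-y$, so it contains a point $(0,\bar a)$. Then $e\cdot X+\lambda(A-\bar a)$ equals $Z_{e,\lambda}$ plus a nonnegative constant, and is invasive at $b$. ∎

## 4. From fronts to lifetimes

### 4.1. Coarse graining

We now pass to finite $K$ by a block construction, in the spirit of Durrett and Neuhauser (1994). The estimates must be uniform in $d$.

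We extend the marked Poisson processes, called the *noise*, to all real times. Updates at times $t\le0$ have no effect. The *cell* $(x,s)\in\mathbb Z^D\times\mathbb Z$ consists of all $(i,t)$ with $i\in x+[0,1)^D$ and $t\in[s,s+1)$. We call $s$ its time. Given a level $\vartheta$, a cell is *bad* if $h_i(t)<\vartheta$ somewhere in it, and *good* otherwise.

**Lemma 3.** *Let $\mathcal Z$ be a compact set of forms invasive at $b$. There are $\vartheta>m_0$ and integers $n,r,\Delta$ with the following property. For all large $K$ and all $d\ge0$, with $P=\lfloor nd\rfloor$, certain cells can be declared faulty so that:*

*(a) A cell is faulty with probability at most $e^{-cK}$. This event is determined by the noise in a region that lies within the times $[s-P-r,s+1]$, contains at most $CK$ updates on average, and meets the regions of at most $\Delta$ other cells. Lowering marks creates no faults.*

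*(b) Let $(x,s)$ be bad and not faulty, with $s>P+r$. For every $e\cdot X+\lambda A+\mu\in\mathcal Z$ there is a bad cell $(x-y,\,s-P-a)$ with*

$$|y|_\infty\le r,\qquad1\le a\le r,\qquad e\cdot y+\lambda a+n\mu\ge1.\tag{6}$$

*This holds for any initial history. If all neurons are active for $t\le0$, no restriction on $s$ is needed.*

*(c) A cell with $s>P+r$ is good if it is not faulty and all marks in its region are below $g_b(-1)$.*

*The integer $n$, and then $r$, may be taken arbitrarily large.*

*Proof. Choice of constants.* By compactness there are finitely many profiles and $\gamma,\eta>0$ such that each $Z\in\mathcal Z$ has one of them with

$$\mathbb E\,g_b(w(z+Z))\ge w(z+\gamma)+\eta\quad\text{for all }z.\tag{7}$$

By (4) and (5) we can choose $-1<\vartheta_-<m_-$ and $m_0<\vartheta<\vartheta_+<m_+$ such that all these profiles satisfy

$$w\le\vartheta_+\text{ everywhere},\qquad w\le\vartheta_-\text{ near }-\infty,\qquad w\ge\vartheta\text{ near }+\infty.$$

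Decrease $\eta$ until $G=g_b-\eta$ satisfies $G(y)\ge y+\eta$ on $[-1,\vartheta_-]\cup[\vartheta,\vartheta_+]$. Some iterate of $G$ then has

$$G^{n_0}(-1)\ge\vartheta_-,\qquad G^{n_0}(\vartheta)\ge\vartheta_+.\tag{8}$$

Choose $\Lambda>1$ so large that $\Pr(A\notin[1/\Lambda,\Lambda])<\eta/4$ and all functions $(y,a)\mapsto g_b(w(z+Z(y,a)))$ are $\Lambda$-Lipschitz.

*Regular points.* Let $A_j(t)$ and $U_j(t)$ be the age and the mark of the last update of $j$ at time $t$. For a function $f$, put $\chi_j=1$ if

$$A_j(t)\in[1/\Lambda,\Lambda]\quad\text{and}\quad U_j(t)<f(i-j,A_j(t)),$$

and $\chi_j=-1$ otherwise. Call $(i,t)$ *regular* if

$$\frac1K\sum_{j\in\mathcal N(i)}\chi_j\ge\mathbb Ef(X,A)-\eta\tag{9}$$

for every $\Lambda$-Lipschitz $f$ with values in $[-1,1]$. This depends only on the noise of $\mathcal N(i)$ during $[t-\Lambda,t]$, and it is preserved when marks are lowered.

For fixed $i,t,f$ the $\chi_j$ are independent. For large $K$ the mean of their average is at least $\mathbb Ef-2\eta/3$. Hoeffding's inequality therefore gives (9), even with tolerance $3\eta/4$, outside an event of probability $e^{-cK}$. Apply this to the $O(K)$ neurons of a cell, a fixed fine grid of times, and a fixed finite net of functions, which exists by the Arzelà–Ascoli theorem. Outside another event of probability $e^{-cK}$, only a small fraction of each $\mathcal N(i)$ is updated, or has its age cross $1/\Lambda$ or $\Lambda$, between consecutive grid times. Approximating $f$ from below by the net shows that all points of a cell are regular with probability at least $1-e^{-cK}$.

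*One generation.* Let $(i,t)$ be regular with $t>\Lambda$. Suppose that $h_j(t-d-a)\ge W(i-j,a)$ for all $j\in\mathcal N(i)$ and $a\in[1/\Lambda,\Lambda]$, where $f=g_b\circ W$ is $\Lambda$-Lipschitz. By (1), $\sigma_j(t)\ge\chi_j$, so

$$h_i(t)\ge\mathbb E\,g_b(W(X,A))-\eta.\tag{10}$$

For the all-active initial history this holds at every $t$, because a neuron not updated since time $0$ is active.

*Faults.* Let $n\ge\Lambda$ be large and $r\ge n\Lambda+2$. Declare $(x,s)$ faulty if there is an irregular point $(j,t')$ with $j$ within distance $n-1$ of $x+[0,1)^D$ and $t'\in[s-kd-k\Lambda,\,s-kd+1]$ for some $0\le k<n$. As its region take the neurons within distance $n$ of that cube, during the $n$ intervals $[s-kd-r+1,\,s-kd+1]$. The number and length of these intervals do not depend on $d$, which gives (a).

For (c), inequality (9) with $f=1$ shows that a fraction at least $1-\eta/2$ of $\mathcal N(i)$ was last updated inside the region. These neurons are active, so $h_i(t)\ge1-\eta>G(\vartheta)>\vartheta$.

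*Proof of (b).* Fix $(i,t)$ in a non-faulty cell and $Z\in\mathcal Z$ with profile $w$. A step is a pair $(i-j,a)$ with $j\in\mathcal N(i)$ and $a\in[1/\Lambda,\Lambda]$. On the set of sums $(y,a)$ of $k$ steps define

$$H_k(y,a)=h_{i-y}(t-kd-a),\qquad Z_k(y,a)=e\cdot y+\lambda a+k\mu.$$

Let $\zeta=1+\max_{\mathcal Z}(\sqrt D\,|e|+2|\lambda|)$, and suppose that $H_n\ge\vartheta$ wherever $Z_n\ge\zeta$.

Apply (10) $n_0$ times with constant $W$. By (8), $H_{n-n_0}\ge\vartheta_-$ everywhere. Since $Z$ is bounded on steps, also $H_{n-n_0}\ge\vartheta_+$ wherever $Z_{n-n_0}$ exceeds a constant. Therefore

$$H_{n-n_0}\ge w(Z_{n-n_0}-\zeta')$$

with $\zeta'$ independent of $n$ and $Z$. By (7) and (10), each further generation adds $\gamma$ to the argument of $w$. We obtain $h_i(t)\ge w((n-n_0)\gamma-\zeta')$, which is at least $\vartheta$ for large $n$.

Thus $h_i(t)<\vartheta$ implies that $H_n(y',a')<\vartheta$ at some point with $Z_n(y',a')\ge\zeta$. Write the cell of this point as $(x-y,s-P-a)$. Then $|y-y'|_\infty\le1$ and $a'-1<a<a'+2$. Since $1\le a'\le n\Lambda$, the choice of $\zeta$ gives (6). ∎

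### 4.2. Clusters of faulty cells

Let $\mathcal G$ be the directed graph on the cells in which the *children* of $(x,s)$ are all $(x-y,s-P-a)$ with $|y|_\infty\le r$ and $1\le a\le r$. Each edge decreases the time by at least $P+1$ and at most $P+r\le r(P+1)$.

The *unrolled graph* $\tilde{\mathcal G}$ has vertices $(x,s,k)\in\mathbb Z^{D+2}$, with children $(x-y,s-a,k-1)$. The vertex $(x,s,k)$ projects to the cell $(x,s+kP)$, from which it inherits its time, its region, and the properties of being bad or faulty. The coordinate $s$ is the additional dimension created by the delay.

Connectedness ignores the direction of edges, and every vertex counts as its own descendant. We record two geometric facts.

* In either graph, at most $C(1+\ell)^{D+2}$ vertices can be reached from a given one in at most $\ell$ directed steps.
* Distinct vertices with the same projection differ by at least $P$ in $s$. The projection is therefore injective on connected sets of size at most $M_d=\max(1,\lfloor P/r\rfloor)$. Note that $M_d\ge c(1+d)$.

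A finite nonempty connected set is *$\alpha$-dense* if at least a fraction $\alpha$ of its vertices are faulty. The next lemma produces dense sets. It is a version of the contour argument of Toom (1980), and we include a short proof in Sec. 8.2.

**Lemma 4.** *In a finite acyclic directed graph, let every vertex $v$ either be a sink or have out-neighbors $v^1,\dots,v^q$, not necessarily distinct. Let $L_1,\dots,L_q$ be functions on the vertices with*

$$\sum_pL_p=0,\qquad L_p(v^p)-L_p(v)\ge1,\qquad|L_p(v^{p'})-L_p(v)|\le\rho.$$

*Then every vertex lies in a connected set $\Gamma$ of its descendants that contains at least $|\Gamma|/(q\rho+2)$ sinks.*

Dense sets are rare, as shown in Sec. 8.3.

**Lemma 5.** *Fix $\alpha>0$. There are $c,C_1>0$ such that for all large $K$ and all $d$ the following holds, in $\mathcal G$ for every integer $M\ge1$ and in $\tilde{\mathcal G}$ for $1\le M\le M_d$.*

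*(a) A given vertex lies in an $\alpha$-dense set of size at most $M$ with probability at most $e^{-cK}$.*

*(b) A finite set $V$ contains an $\alpha$-dense set of size greater than $M$ with probability at most $|V|e^{-cKM}$.*

*(c) Let $W$ be a finite set of vertices with times greater than $P+r$. There is an event of probability at least $e^{-C_1K|W|}$ on which all of $W$ is good and no $\alpha$-dense set of size at most $M$ meets $W$. It is determined by the noise in the regions of the vertices within graph distance $M$ of $W$.*

### 4.3. Lower bounds

**Proposition 1.** *Let $0<b<b_s$ and let $K$ be large. For all $d\ge0$, $T\ge(1+d)e^{cK}$. If $b$ is protected, then $T\ge e^{cK(1+d)}$.*

*Proof.* Reverse all signs, so that the bias is $-b$ and the initial history is all-active. Since $\vartheta>m_0(-b)=-m_0(b)$, it suffices to bound the probability that the cell containing $(i,t)$ is bad. Lift this cell to a root in $\tilde{\mathcal G}$. Bad vertices have nonnegative times, so every directed path of bad vertices from the root has at most $t/(P+1)$ steps.

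First apply Lemma 3 to $\mathcal Z=\{1\}$. Following bad children from a bad root leads to a faulty vertex. Hence

$$\Pr(\text{root bad})\le C\Big(1+\frac t{P+1}\Big)^{D+2}e^{-cK},$$

which proves the first bound.

If $b$ is protected, apply Lemma 3 to the forms $Z_p=e_p\cdot X+\lambda_pA+\mu_p$ that sum to zero. The functions

$$L_p(x,s,k)=-(e_p\cdot x+\lambda_ps+n\mu_pk)$$

also sum to zero. By (6), every bad non-faulty vertex $v$ has bad children $v^p$ with $L_p(v^p)\ge L_p(v)+1$. Starting from a bad root and treating faulty vertices as sinks, we obtain a finite graph to which Lemma 4 applies. So the root lies in an $\alpha$-dense set of descendants at most $t$ steps away, with $\alpha$ independent of $K$ and $d$. Lemma 5(a,b) with $M=M_d$ gives

$$\Pr(\text{root bad})\le e^{-cK}+C(1+t)^{D+2}e^{-cK(1+d)}.$$

This proves the second bound. ∎

### 4.4. Upper bounds

For the upper bounds we wait for a seed of the stronger state and show that it survives. In general the seed has to last for a time of order $1+d$. At a nucleating bias a seed of bounded duration suffices.

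**Proposition 2.** *Let $0<b<b_s$ and let $K$ be large.*

*(I) If $D\ge1$, then $T\le e^{CK(1+d)}$ for all $d\ge0$.*

*(II) If $b$ is nucleating, then $T\le d\,e^{CK}$ for all $d\ge d_0$, where $d_0$ does not depend on $K$.*

*Proof.* We bound the probability that the cell $(0,s_0)$ is bad. In each case we specify a set of forms, a graph with a root, a position map $\pi$, and a sequence of layers.

* **Case I.** Take the forms $e\cdot X$ with $|e|=1$. They have a front at zero bias (Lemma 6, proved independently in Sec. 8.4), so they are invasive at $b$. Use $\mathcal G$ with root $(0,s_0)$ and $\pi(x,s)=x$. Layer $j$ consists of the cells with $j(P+r)\le s_0-s<(j+1)(P+r)$.
* **Case II.** Take the forms in the definition of a nucleating bias, and choose $n,r$ with $1\le n\bar a\le r$. Use $\tilde{\mathcal G}$ with root $(0,s_0,0)$ and $\pi(x,s,k)=(x,\,s-s_0-n\bar ak)$. Layer $j$ is $\{k=-j\}$.

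No edge skips a layer, and each edge changes $\pi$ by at most a constant $\rho\ge1$. We will take $s_0$ so large that all vertices to which Lemma 3(b,c) is applied have times greater than $P+r$.

By (6), for every unit vector $\xi$ a bad non-faulty vertex $v$ has a bad child $v'$ with

$$\xi\cdot(\pi(v)-\pi(v'))\ge1.\tag{11}$$

Choosing $\xi$ parallel to $\pi(v)$ gives $|\pi(v')|^2\le|\pi(v)|^2-2|\pi(v)|+\rho^2$. Hence

$$|\pi(v')|\le|\pi(v)|-\tfrac12\quad\text{if }|\pi(v)|\ge\rho^2.\tag{12}$$

Put $R=\rho^2+\rho$, and let the seed $W_j$ consist of the vertices of layer $j$ with $|\pi|\le R+1$. Then $|W_j|\le\Omega$, where $\Omega=C(1+d)$ in case I and $\Omega=C$ in case II.

*Claim. There is a constant $\alpha>0$ with the following property. If the root is bad and all of $W_j$ is good, then some $\alpha$-dense set of descendants of the root, within layers $0,\dots,j$, contains the root or meets $W_j$.*

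Call a bad descendant in these layers *deep* if a directed path of bad vertices leads from it to layer $j$, and *shallow* otherwise. Bad children of shallow vertices are shallow. Apply Lemma 4 with $q=2$, taking $L_1=-L_2$ to be the first coordinate of $\pi$ and using (11). It shows that every shallow vertex lies in a $1/\Theta$-dense set of its descendants, where $\Theta=2\rho+2$. This proves the claim if the root is shallow.

If the root is deep, follow a path of deep vertices to layer $j$. Whenever possible, step to a deep child at which $|\pi|$ is smaller by at least $\frac12$. Otherwise step to any deep child and call the step *deflected*. Suppose a deflected step starts at $v$ with $|\pi(v)|\ge\rho^2$. By (12), $v$ is faulty or has a shallow child. In either case $v$ lies in a $1/(2\Theta)$-dense set $\Gamma_v$ of its descendants.

Let $v_*$ be the last vertex of the path with $|\pi|\le R$. The final vertex is bad and hence outside $W_j$, so $\ell\ge1$ steps follow $v_*$. All of them start at $|\pi|\ge\rho^2$, and together they increase $|\pi|$. At least $\ell/(2\rho+1)$ of them are therefore deflected.

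Select the first of these deflected steps, starting at $v$ say. Advance $r|\Gamma_v|$ steps along the path and repeat the selection from there. Advancing decreases the time by at least $|\Gamma_v|(P+r)$, which exceeds the temporal extent of $\Gamma_v$. The selected sets are thus disjoint, and their total size satisfies

$$S\ge\frac{\ell}{r(2\rho+1)}.$$

There is also a directed path of at most $\ell$ steps from $v_*$ to $W_j$. Take $y=0$ throughout. In case I take $a=r$. In case II round $n\bar a$ up or down at each step, keeping the accumulated error at most $1$.

The union of the two paths from $v_*$ and the selected sets is connected and meets $W_j$. It has at most $3\ell+S$ vertices, of which at least $S/(2\Theta)$ are faulty. The claim follows with $\alpha^{-1}=2\Theta\,(3r(2\rho+1)+1)$.

*Waiting for a seed.* Let $M=\lceil C_2\Omega\rceil$, with a large constant $C_2$. In case II choose $d_0\ge1$ so that $M\le M_d$ for $d\ge d_0$. Let $E_j$ be the event of Lemma 5(c) for $W_j$.

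The event $E_j$ depends on the noise in a time interval of length $O(M(P+1))$. These intervals can be taken to shift by $P+r$ per layer in case I and by $P+n\bar a$ in case II. So the $E_j$ are independent when $j$ runs through the multiples of $C_3M$, for a suitable integer $C_3$. With probability at least $1-e^{-K}$, one of them occurs with

$$j\le j_*:=C_3M\lceil Ke^{C_1K\Omega}\rceil.$$

The root has at most $Cj_*^{D+2}$ descendants in layers $0,\dots,j_*$. By Lemma 5(b), they contain an $\alpha$-dense set of size greater than $M$ with probability at most $Cj_*^{D+2}e^{-cKM}$. The constants of Lemma 5 do not depend on $M$, so this is at most $e^{-K}$ once $C_2$ and $K$ are large.

Outside these two exceptional events, the claim shows that a bad root lies in an $\alpha$-dense set of size at most $M$. By Lemma 5(a),

$$\Pr(\text{root bad})\le3e^{-cK}\quad\text{for all }s_0\ge Cj_*(1+d).$$

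Since $j_*\le e^{CK\Omega}$, both bounds follow. ∎

Fixing a large $K$ and letting $d\to\infty$ in Propositions 1 and 2(II) shows that no bias is both protected and nucleating. With Lemma 2 we obtain

$$b\text{ nucleating}\ \Longrightarrow\ b\ge b_c.\tag{13}$$

## 5. All-to-all networks

Let $D=0$. By Lemma 1 there is $\bar a$ such that $A-\bar a$ has a front at zero bias. Its reflection is a front for $\bar a-A$, again at zero bias. Both forms are therefore invasive at every $b>0$, so every positive bias is nucleating. By (13), $b_c=0$, which is Theorem 2(a).

Theorem 1 now follows from Lemma 2 and Propositions 1 and 2, because the case $0<b<b_c$ arises only for $D\ge1$.

About $Kd$ independent updates occur in the all-to-all network during one delay period. The result shows that this redundancy alone does not protect the weaker state.

## 6. Spatially extended networks

### 6.1. Skewness of the age distribution

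Let $D\ge1$ and $g=g_0$. Let $J$ be the density of the first coordinate $X_1$ of $X$. It is even, supported on $[-1,1]$, and nonincreasing on $[0,\infty)$. We call a function *smooth* if it and all its derivatives are bounded.

We perturb the standing front of the Kac model, whose existence and linearization were studied by De Masi et al. (1994). The properties we need are proved in Sec. 8.4.

**Lemma 6.** *The equation $u=J*g(u)$ has a smooth odd solution with $u'>0$ and $u(\pm\infty)=m_\pm(0)$ that is concave on $[0,\infty)$. Put*

$$\nu=(g\circ u)',\qquad\langle f\rangle=\frac{\int f\nu}{\int\nu},\qquad\mathcal L\psi=J*(g'(u)\psi).$$

*If $f$ is smooth and $\langle f\rangle=0$, then $\psi-\mathcal L\psi=f$ has a smooth solution.*

On $z>0$ we have $u''\le0$, with $u''\not\equiv0$, and $\nu'=g''(u)u'^2+g'(u)u''<0$. Both $u''$ and $\nu'$ are odd. Integration by parts therefore gives

$$\kappa:=-\frac{\langle u'''\rangle}{3\langle u'\rangle}=\frac{\int u''\nu'}{3\int u'\nu}>0.\tag{14}$$

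For fixed $\lambda,\mu$ and small $\varepsilon>0$, consider

$$Z=X_1+\varepsilon\lambda(A-1)+\varepsilon^3\mu,\qquad w=u+\varepsilon^2\psi_2+\varepsilon^3\psi_3,$$

with smooth $\psi_2,\psi_3$. The first three moments of $A-1$ are $0$, $1$ and $2$. Taylor expansion gives, uniformly in $z$,

$$\begin{aligned}\mathbb E\,g(w(z+Z))-w(z)={}&\varepsilon^2\big(\tfrac12\lambda^2u''+\mathcal L\psi_2-\psi_2\big)\\&+\varepsilon^3\big(\tfrac13\lambda^3u'''+\mu u'+\mathcal L\psi_3-\psi_3\big)+O(\varepsilon^4).\end{aligned}$$

By parity $\langle u''\rangle=0$, so Lemma 6 provides a $\psi_2$ that makes the first bracket vanish. It also provides a $\psi_3$ that makes the second bracket equal to the constant

$$\langle\tfrac13\lambda^3u'''+\mu u'\rangle=(\mu-\kappa\lambda^3)\langle u'\rangle.$$

Hence $Z$ is invasive at zero bias for small $\varepsilon$ whenever

$$\mu>\kappa\lambda^3.\tag{15}$$

The same holds with $-X_1$ in place of $X_1$.

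The threshold in (15) is not linear in $\lambda$, and this allows invasive forms to cancel. The pairs $(\lambda,\mu)=(1,\frac32\kappa)$, $(-2,-4\kappa)$ and $(0,\kappa)$ all satisfy (15). So for small $\varepsilon$ the forms

$$\begin{aligned}Z_1&=2X_1+2\varepsilon(A-1)+3\kappa\varepsilon^3,\\Z_2&=-X_1-2\varepsilon(A-1)-4\kappa\varepsilon^3,\\Z_3&=-X_1+\kappa\varepsilon^3\end{aligned}$$

are invasive at zero bias, and their sum is zero. They remain invasive at $-b$ for small $b>0$. Such a bias is protected, which proves Theorem 2(b).

### 6.2. Explicit critical bias for steep gain

As $\beta\to\infty$ we have $b_s\to1$ and $m_0\to-b$. Fix $|b|<1$ and a compact set of nonconstant forms satisfying

$$\Pr(Z>0)>\frac{1-b}2.\tag{16}$$

All of them are invasive at $b$ for large $\beta$. To see this, take

$$w(z)=2\Pr(z+Z>0)-1-2\eta,$$

with $\eta>0$ so small that $w(0)+b\ge\eta$ for all the forms. For large $\beta$ we have $g_b(w(z))\ge1-\eta$ on $z>0$. Hence

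$$\mathbb E\,g_b(w(z+Z))\ge2\Pr(z+Z>0)-1-\eta=w(z)+\eta,$$

and the limits of $w$ lie on either side of $m_0$.

Now let $D=1$. The left side of (3) has derivative $\ln\frac{2b}{1-b}-1<0$ on $(0,\frac12)$ and changes sign between $0.081$ and $0.082$, so $b_*$ is well defined. Put

$$\bar a=\ln\frac2{1-b_*}\approx0.778,\qquad p_*=-\ln b_*-\bar a\approx1.73.$$

Equation (3) then reads $1-\bar a=(1+p_*)b_*$. The function $F(p)=\Pr(A-\bar a+pX>0)$ is even, with

$$F(p)=\begin{cases}e^{-\bar a}\,\dfrac{\sinh p}p,&0<p\le\bar a,\\[2mm]\dfrac12+\dfrac{1-\bar a-e^{-\bar a-p}}{2p},&p\ge\bar a.\end{cases}$$

For $p>\bar a$ its derivative has the sign of $(1+p)e^{-\bar a-p}-(1-\bar a)$, which decreases in $p$ and vanishes at $p_*$. Thus $F$ rises from $F(0)=(1-b_*)/2$ to $F(p_*)=(1+b_*)/2$, and then falls toward $\frac12$.

The three forms

$$2(\bar a-A),\qquad A-\bar a+p_*X,\qquad A-\bar a-p_*X$$

sum to zero, and each is positive with probability $(1+b_*)/2$. By (16) at bias $-b$, every $b\in(0,b_*)$ is protected for large $\beta$.

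Conversely, every nonzero form $eX+\lambda(A-\bar a)$ is positive with probability $F(p)$, $1-F(p)$ or $\frac12$, hence with probability at least $(1-b_*)/2$. So every $b\in(b_*,1)$ is nucleating for large $\beta$. With (13) this proves Theorem 2(c).

## 7. Discussion

We have shown that a conduction delay affects a bistable excitatory network of large in-degree in one of two ways. Above the critical bias, a long delay leaves the exponent of the lifetime of order $K$. Below it, the exponent is of order $K(1+d/\tau)$, because a seed of the stronger state has to last for a time comparable to the delay. The population-averaged linear theory does not distinguish these cases: the working point and the eigenvalue $g_b'(m_-)$ of the uniform mode are the same for every $D$.

The mechanism is easiest to picture for steep gain and zero bias. Draw the activity in the plane of position and time within the delay period. A front that passes all neurons simultaneously is shifted in each period by the median age, $\tau\ln2$. A strongly tilted front is shifted by nearly the mean age, $\tau$. In a triangular island with two tilted early edges and a flat late edge, the early edges therefore catch up with the late one. This happens whichever state fills the island, and a small bias cannot reverse it. At finite gain the same asymmetry enters through the third moment of the age in (15).

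The proof of Proposition 1 uses only a one-sided bound on the bias. Its conclusion therefore persists if the constant bias is replaced by any input of modulus at most $b<b_c$, even one that depends on the neuron, the time and the past activity. Both states are then retained for a time at least $\tau e^{cK(1+d/\tau)}$.

Our constants are not explicit, so the results do not say how large the effect is at physiological parameters. The case $b=b_c$ is open, and we have not shown that $b_c<b_s$ for all $\beta$ and $D$. We have also not treated delays that depend on distance. Finally, since the essential ingredient is a skewed response kernel, it is natural to ask whether bistable networks of Hawkes or integrate-and-fire neurons behave in the same way.

## 8. Appendix

### 8.1. Existence of fronts

We prove Lemma 1 with the dilation device used by Yagisita (2009) and Fang and Zhao (2015). Fix $\theta_1\in(m_-,m_0)$ and $\theta_2\in(m_0,m_+)$. For $0<\varepsilon<1$ consider the order-preserving map

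$$Q_\varepsilon\varphi(z)=\mathbb E\,g_b\big(\varphi((1+\varepsilon)z+Z)\big).$$

Let $\underline\varphi$ equal $\theta_2$ for $z\ge B/\varepsilon$ and $m_-$ elsewhere. Let $\overline\varphi$ equal $\theta_1$ for $z\le-B/\varepsilon$ and $m_+$ elsewhere. Since $g_b(\theta_1)<\theta_1$ and $g_b(\theta_2)>\theta_2$, we have

$$\underline\varphi\le Q_\varepsilon\underline\varphi\le Q_\varepsilon\overline\varphi\le\overline\varphi$$

as soon as $\Pr(|Z|>B)$ is small enough. This fixes $B$ independently of $\varepsilon$.

Iteration from $\underline\varphi$ gives a nondecreasing fixed point $\varphi_\varepsilon$ between the two functions. Because $Z$ has a bounded density, the $\varphi_\varepsilon$ are uniformly Lipschitz. Choose $z_1<z_2$ in $[-B/\varepsilon,B/\varepsilon]$ with $\varphi_\varepsilon(z_l)=\theta_l$. Along a sequence $\varepsilon\to0$ we have $\varepsilon z_l\to\mu_l$ and $\varphi_\varepsilon(z_l+\cdot)\to\varphi_l$ locally uniformly, where

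$$\mu_1\le\mu_2,\qquad\varphi_l(0)=\theta_l,\qquad\varphi_l(z)=\mathbb E\,g_b(\varphi_l(z+Z+\mu_l)).$$

The limits of $\varphi_l$ at $\pm\infty$ are working points. If neither function is a front, then $\varphi_1$ runs from $m_-$ to $m_0$ and $\varphi_2$ from $m_0$ to $m_+$. Integrating the equation for $\varphi_l$ gives

$$\int\big(\varphi_l-g_b(\varphi_l)\big)\,dz=\big(\varphi_l(\infty)-\varphi_l(-\infty)\big)\,(\mathbb EZ+\mu_l).$$

The left side is positive for $l=1$ and negative for $l=2$. This contradicts $\mu_1\le\mu_2$. ∎

### 8.2. Toom's lemma

The proof of Lemma 4 follows the bookkeeping of Toom (1980) and Gács (1995), removing one vertex at a time. Put $\Theta=q\rho+2$, and let $S(\Gamma)$ be the number of sinks in $\Gamma$.

Let $Q$ be a connected set closed under taking out-neighbors, and place tokens $1,\dots,q$ on vertices $v_1,\dots,v_q\in Q$. We show by induction on $|Q|$ that some connected $\Gamma\subset Q$ contains all tokens and satisfies

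$$|\Gamma|+\sum_pL_p(v_p)\le1+\Theta\,(S(\Gamma)-1).\tag{17}$$

The lemma follows by placing all tokens on one vertex and letting $Q$ be the set of its descendants.

If $|Q|=1$, its vertex is a sink and (17) holds. Otherwise choose $v\in Q$ without a parent in $Q$. By connectedness $v$ is not a sink. Move each token $p$ that lies on $v$ to $v^p$. Put $\iota=1$ if some token was moved and $\iota=0$ otherwise. The moves increase the sum in (17) by at least $\iota$.

Let $Q_1,\dots,Q_k$ be the components of $Q\setminus\{v\}$ that now hold tokens. Each is closed under taking out-neighbors and contains an out-neighbor of $v$. In each $Q_l$, place copies of the missing tokens on such an out-neighbor. Every token is missing from $k-1$ components and $\sum_pL_p(v)=0$, so the copies contribute at least $-(k-1)q\rho$ in total. The induction hypothesis gives sets $\Gamma_l\subset Q_l$.

If $k=1$ and $\iota=0$, take $\Gamma=\Gamma_1$. Otherwise every $\Gamma_l$ contains an out-neighbor of $v$, so $\Gamma=\{v\}\cup\bigcup_l\Gamma_l$ is connected. Summing (17) over $l$ yields

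$$\begin{aligned}|\Gamma|+\sum_pL_p(v_p)&\le1-\iota+(k-1)q\rho+k+\Theta\,(S(\Gamma)-k)\\&=1+\Theta\,(S(\Gamma)-1)+(2-\iota-k).\end{aligned}$$

The last term is not positive. ∎

### 8.3. Probability of dense sets

We prove Lemma 5. Enlarge $\Delta$ so that it also bounds the degrees of both graphs. At most $\Delta^{2N}$ connected sets of size $N$ contain a given vertex. Among any $N'$ distinct cells, at least $N'/(\Delta+1)$ have pairwise disjoint regions. So a connected set $\Gamma$ of size $N$, with $N\le M_d$ in the unrolled graph, satisfies

$$\Pr(\Gamma\text{ is }\alpha\text{-dense})\le2^Ne^{-cK\alpha N/(\Delta+1)}.\tag{18}$$

Summing over $\Gamma$ proves (a).

For (b) we pass to a piece of intermediate size, an idea used for finite tori by Berman and Simon (1988). An $\alpha$-dense set of size $N>M$ is covered by a walk with fewer than $2N$ entries. Cut the walk into at most $3N/M$ pieces with at most $M$ entries each. One piece contains at least $\alpha M/3$ distinct faulty vertices. It is an $\alpha/3$-dense set of size between $\alpha M/3$ and $M$. Summing (18) over all such sets that meet $V$ proves (b).

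For (c) it suffices, by projection, to work in $\mathcal G$. Let $E$ be the event that no $\alpha$-dense set of size at most $M$ meets $W$. We use the Lovász local lemma (Alon and Spencer, 2016). It states that if finitely many events $B_\Gamma$ with dependency graph $\sim$ satisfy

$$\Pr(B_\Gamma)\le x_\Gamma\prod_{\Gamma'\sim\Gamma}(1-x_{\Gamma'}),\qquad0\le x_\Gamma<1,$$

then with probability at least $\prod_\Gamma(1-x_\Gamma)$ none of them occurs.

Let $B_\Gamma$ be the event that $\Gamma$ is $\alpha$-dense. Take $x_\Gamma=\delta^{|\Gamma|}$, with $\delta$ so small that $\sum_{\Gamma\ni v}x_\Gamma\le1/(2\Delta+2)$ for every $v$. Each $\Gamma'\sim\Gamma$ contains one of at most $(\Delta+1)|\Gamma|$ cells. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the product over $\Gamma'\sim\Gamma$ is at least $e^{-|\Gamma|}$. By (18) the hypothesis holds for large $K$, uniformly in $M$. We obtain $\Pr(E)\ge e^{-|W|}$.

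Let $N_W$ be the number of updates in the regions of $W$, and let $E'$ be the event that all their marks are below $g_b(-1)$. On $E$ no cell of $W$ is faulty, so on $E\cap E'$ all are good by Lemma 3(c).

Given the update times, $E$ and $E'$ are both decreasing in the independent marks. They are therefore positively correlated (Harris, 1960). With $p_0=(1+g_b(-1))/2$ and any $N_0>0$,

$$\Pr(E\cap E')\ge\mathbb E\big[p_0^{N_W}\mathbf 1_E\big]\ge p_0^{N_0}\big(e^{-|W|}-\Pr(N_W>N_0)\big).$$

The variable $N_W$ is Poisson with mean at most $CK|W|$. Taking $N_0$ to be a large multiple of $K|W|$ makes the last probability at most $\frac12e^{-|W|}$. This proves (c). ∎

### 8.4. The standing front

We prove Lemma 6. For odd $f$,

$$(J*f)(z)=\int_0^\infty\big(J(z-y)-J(z+y)\big)f(y)\,dy,$$

and the kernel is nonnegative for $z>0$. So the map $f\mapsto J*g(f)$ preserves the order of odd functions on $(0,\infty)$. Its iterates starting from $m_+\operatorname{sign}z$ decrease there to a limit $u$.

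Each iterate is nondecreasing and concave on $[0,\infty)$. Indeed, $g$ is increasing and concave there, and a convolution of symmetric unimodal measures is symmetric and unimodal (Wintner, 1938).

To see that $u\ne0$, let $f(z)=\delta\sin\omega z$ for $|z|\le\pi/\omega$ and $f(z)=0$ elsewhere. Fix $1<\beta'<\beta$, choose $0<\omega\le\pi$ with $\beta'\,\mathbb E\cos\omega X_1\ge1$, and take $\delta>0$ small. On $[0,\pi/\omega]$,

$$J*g(f)\ge\beta'J*f\ge\beta'\,(\mathbb E\cos\omega X_1)\,\delta\sin\omega z\ge f.$$

Beyond $\pi/\omega$ the left side is nonnegative. Hence all iterates stay above $f$ on $(0,\infty)$, and $u(\infty)=m_+$.

Since $J$ has bounded variation, convolution with $J$ gains one bounded derivative, so $u$ is smooth. From $u'=J*(g'(u)u')$ it follows that $u'>0$ everywhere.

On bounded continuous functions, $\mathcal L$ is the sum of $\psi\mapsto g'(m_+)\,J*\psi$, which has norm less than $1$, and a compact operator. Compactness holds because $g'(u)-g'(m_+)$ vanishes at infinity. Thus $1-\mathcal L$ is a Fredholm operator of index zero. From $J*\nu=u'$ we obtain $\langle\mathcal L\psi\rangle=\langle\psi\rangle$.

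Suppose that $\psi=\mathcal L\psi$. After subtracting a multiple of $u'$ we may assume $\psi(0)=0$. We have $|\psi|\le\mathcal L|\psi|$, and the two sides have the same average, so they are equal. Therefore $\psi$ vanishes within distance $1$ of each of its zeros, and hence everywhere.

The kernel of $1-\mathcal L$ is thus spanned by $u'$, and its range is exactly $\{f:\langle f\rangle=0\}$. For smooth $f$, smoothness of the solution follows from $\psi=\mathcal L\psi+f$. ∎

## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th ed. Wiley.

Arecchi, F. T., Giacomelli, G., Lapucci, A. and Meucci, R. (1992). Two-dimensional representation of a delayed dynamical system. *Phys. Rev. A* 45, R4225.

Bennett, C. H. and Grinstein, G. (1985). Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems. *Phys. Rev. Lett.* 55, 657.

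Berman, P. and Simon, J. (1988). Investigations of fault-tolerant networks of computers. *Proc. 20th ACM Symposium on Theory of Computing*.

Bramson, M. and Gray, L. (1991). A useful renormalization argument. In *Random Walks, Brownian Motion, and Interacting Particle Systems*. Birkhäuser.

De Masi, A., Orlandi, E., Presutti, E. and Triolo, L. (1994). Stability of the interface in a model of phase separation. *Proc. Roy. Soc. Edinburgh A* 124, 1013.

Durrett, R. and Neuhauser, C. (1994). Particle systems and reaction-diffusion equations. *Ann. Probab.* 22, 289.

Fang, J. and Zhao, X.-Q. (2015). Bistable traveling waves for monotone semiflows with applications. *J. Eur. Math. Soc.* 17, 2243.

Gács, P. (1995). A new version of Toom's proof. Technical report, Boston University.

Giacomelli, G., Marino, F., Zaks, M. A. and Yanchuk, S. (2012). Coarsening in a bistable system with long-delayed feedback. *Europhys. Lett.* 99, 58005.

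Giacomelli, G., Marino, F., Zaks, M. A. and Yanchuk, S. (2013). Nucleation in bistable dynamical systems with long delay. *Phys. Rev. E* 88, 062920.

Ginzburg, I. and Sompolinsky, H. (1994). Theory of correlations in stochastic neural networks. *Phys. Rev. E* 50, 3171.

Grytskyy, D., Tetzlaff, T., Diesmann, M. and Helias, M. (2013). A unified view on weakly correlated recurrent networks. arXiv:1304.7945.

Gupta, C., López, J. M., Ott, W., Josić, K. and Bennett, M. R. (2013). Transcriptional delay stabilizes bistable gene networks. arXiv:1305.6365.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13.

Lake, E. and Ro, S. (2025). Squeezing codes: robust fluctuation-stabilized memories. arXiv:2509.20730.

Schwartz, I. B., Billings, L., Carr, T. W. and Dykman, M. I. (2015). Noise-induced switching and extinction in systems with delay. *Phys. Rev. E* 91, 012139.

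Stahl, C. and Lake, E. (2026). Long-lived memory in sliding spin chains. arXiv:2607.14383.

Swart, J. M., Szabó, R. and Toninelli, C. (2022). Peierls bounds from Toom contours. arXiv:2202.10999.

Toom, A. L. (1980). Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 549. Dekker.

Wintner, A. (1938). *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers.

Yagisita, H. (2009). Existence of traveling wave solutions for a nonlocal bistable equation: an abstract approach. *Publ. RIMS* 45, 955.

Zhang, H., Gibeault, S., Daniels, M. W., Talatchian, P., Ebels, U., Madhavan, A. and Stiles, M. D. (2026). Stochastic Ising networks with asymmetric and time-delayed interactions. arXiv:2607.15215.
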